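\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{A hierarchy of Gibbs conditional theorems for log-concave sums, at every level and in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We condition $n$ i.i.d. random vectors with a log-concave density on $\R^d$ upon their sum. For $k\le n/2$ and every $j\ge1$, the conditional density of $k$ summands is within $C_j\sqrt d\,k^{(j+1)/2}n^{-j}$, in $L^1$, of their original density tilted by a polynomial of degree $j$ and restricted to a typical set. The constant depends neither on the density nor on the value of the sum. For $n$ large in terms of $j$, exponential variables attain this order. For one summand and $d\le cn^4$, a self-consistent normal factor gives the error $C\sqrt d/n^2$ with no truncation. The main tool is a dimension-free bound on the derivatives of each order $j\ge2$ of the log-density of the sum. It holds at every interior point of the support once $n\ge C_j\log^6(2d)$. The proof uses the recent Kannan--Lov\'asz--Simonovits theorem.
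\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with density $p$, and put $S_n:=X_1+\dots+X_n$. According to the Gibbs conditional principle, a few summands observed under the condition $(S_n=na)$ behave as a sample from a tilted density, proportional to $p(x)e^{t\cdot x}$. The question studied here is what replaces the linear tilt when it no longer suffices, and where this happens.

Biret, Broniatowski and Cao \cite{BBC} met this question for real, nearly log-concave summands and levels $a=a_n\to\infty$. They obtain the tilted density for moderate growth of $a_n$, and $p$ multiplied by a normal factor for faster growth. They suggest that further regimes should produce a whole class of approximating laws, which would call for Edgeworth expansions of high order along the tilted family. They also ask about runs of length close to $n$.

We construct such a class for all log-concave densities. In variation norm its regimes do not depend on the level. They depend on the length $k$ of the block and on the number $d$ of constraints. For $k\le n/2$, a tilt by a polynomial of degree $j$ describes the block on a typical set as soon as
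\begin{equation}\label{threshold}
d\,k^{j+1}=o(n^{2j}),
\end{equation}
and for exponential variables this condition is also necessary. For one summand, the linear tilt thus covers $d\ll n^2$, the normal factor $d\ll n^4$, a cubic tilt $d\ll n^6$, and so on. No smoothness or strict convexity is assumed, so uniform laws on convex bodies are included. The bounded perturbations of log-concave densities allowed in \cite{BBC} are not treated.

We recall the closest earlier results. Csisz\'ar \cite{Csiszar} proved asymptotic conditional independence under fixed convex constraints, and Dembo and Zeitouni \cite{DZ} considered growing blocks. Diaconis and Freedman \cite{DF} found the order $k/n$, uniformly in the level, for smooth one-dimensional exponential families with bounded standardized fourth moments. This is our order for $d=j=1$. Normal factors were used for long runs by Broniatowski and Caron \cite{BC}. Arnese and Lacker \cite{AL} study approximate independence of typical coordinates of a general log-concave measure. In growing dimension, the density of a sum has been expanded by Tang and Reid \cite{TR} and by Katsevich \cite{Kat}, whose relative error $O(d^2/n)$ covers log-concave laws in a central region. These expansions need $d$ much smaller than $n$. We estimate the derivatives of the log-density instead of its value, and this can be done for $d$ as large as $\exp(c_jn^{1/6})$.

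Section \ref{notation} fixes the notation and quotes the Kannan--Lov\'asz--Simonovits (KLS) theorem. Section \ref{edgeworth} states the estimates which replace the Edgeworth expansion. The conditional theorems are in Section \ref{gibbs}, and exceedances are considered in Section \ref{exceed}. The longer proofs form Section \ref{appendix}.

\section{Notation and hypotheses}\label{notation}

Throughout, $p$ is a log-concave probability density on $\R^d$, $K$ is the interior of its support, and $a\in K$. Given $(S_n=na)$, the vector $(X_1,\dots,X_k)$ has density
\begin{equation}\label{conddens}
p_a^{k,n}(y_1,\dots,y_k)=\frac{p^{*(n-k)}(na-y_1-\dots-y_k)}{p^{*n}(na)}\prod_{i=1}^kp(y_i).
\end{equation}
For $s\in mK$ set
\[
U_m(s):=-\log p^{*m}(s),\qquad A_m(s):=\nabla^2U_m(s),\qquad \Sigma_m(s):=\Cov(X_1\mid S_m=s).
\]
Tilting $p$ changes neither the conditional laws nor the derivatives of $U_m$ of order at least $2$.

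We say that $(p,n,a)$ is in \emph{standard position} if $a=0$ and $\Sigma_n(0)=I$. An affine change of variables always achieves this. In standard position, $\PP$ and $\E$ refer to the law conditioned on $(S_n=0)$. By exchangeability,
\begin{equation}\label{covs}
\Cov(X_1,X_2)=-\frac{I}{n-1},\qquad \Cov(X_1,\dots,X_n)\preceq2I,\qquad \Cov S_k=\frac{k(n-k)}{n-1}I .
\end{equation}

We write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. For a random number or matrix $Z$, $\|Z\|_r$ is the $L^r$ norm of $\|Z\|$. For a symmetric tensor $T$, put
\[
|T|_*:=\sup_{|v|=1}|T[v,\cdot,\dots,\cdot]|,\qquad\text{so that}\quad |T|\le\sqrt d\,|T|_* .
\]
Constants $c,C>0$ are universal unless a subscript shows a dependence, and may change from line to line. We set
\[
N:=2nd,\qquad \ell:=\log N .
\]
The conditions $n\ge C\log^6(2d)$ and $n\ge C\ell^6$ are equivalent up to the value of $C$.

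We use the following result of Bizeul, Klartag and Lehec \cite[Theorem 1.1]{BKL}, which builds on a criterion of Song and Zhang.

\begin{theorem}\label{KLS}
There is a universal $\kappa\ge2$ such that every log-concave random vector $X$, in any dimension, satisfies
\[
\Var g(X)\le\kappa\,\|\Cov X\|\;\E|\nabla g(X)|^2
\]
for all locally Lipschitz, square integrable $g$.
\end{theorem}

By exhaustion with compact convex sets, it suffices that $g$ be locally Lipschitz in the interior of the support. As usual, the inequality implies that for vector-valued $g$ and $r\ge2$,
\begin{equation}\label{Lr}
\big\|\,|g-\E g|\,\big\|_r\le Cr\,\|\Cov X\|^{1/2}\,\big\|\,|\nabla g|\,\big\|_r .
\end{equation}

We also need some classical facts \cite{BGVV,BM}. Marginals, sections and convolutions preserve log-concavity, and a log-concave density decays exponentially. A real log-concave $Y$ with mean $0$ and variance $1$ has a density which is at most $1$, and at least $c$ on $[-c,c]$. It satisfies $\PP(Y\ge0)\ge1/e$ and $\PP(|Y|>t)\le2e^{-ct}$. A centered log-concave density $F$ on $\R^d$ with entropy $h(F)$ satisfies
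\begin{equation}\label{entropy}
e^{-h(F)}\le F(0)\le\sup F\le e^{d-h(F)} .
\end{equation}

\section{A substitute for the Edgeworth expansion}\label{edgeworth}

\begin{theorem}\label{derivs}
Let $j\ge2$ and $n\ge C_j\log^6(2d)$. Then $U_n$ is of class $C^j$ on $nK$, and in standard position
\[
|\nabla^jU_n(0)|_*\le C_j\,n^{1-j}.
\]
Moreover, if $n\ge C\log^6(2d)$, then in standard position $\|nA_n(0)-I\|\le C/n$.
\end{theorem}

Since every level can be put in standard position, in arbitrary coordinates we get
\begin{equation}\label{anycoord}
|\nabla^jU_n(s)|_*\le C_j\,n^{1-j}\,\|\Sigma_n(s)^{-1}\|^{j/2},\qquad s\in nK .
\end{equation}
The norm $|\cdot|_*$ is the one in which \cite{BKL} bound the cumulants of a log-concave law.

\begin{example}
For $p(x)=e^{-x}$ on $\R_+$ one has $U_n(s)=s-(n-1)\log s+\text{const}$ and $\Sigma_n(s)=s^2(n-1)/(n^2(n+1))$. Hence $n\Sigma_nA_n=1-3/n+O(n^{-2})$, and all the powers of $n$ in Theorem \ref{derivs} are attained.
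\end{example}

The main difficulty is the following. Observing one summand moves the remaining sum by about $\sqrt d$. When $\sqrt d\gg n$, this could conceivably freeze all the other summands in some direction. The next result excludes it.

\begin{proposition}\label{nocollapse}
Let $n\ge C\log^6(2d)$ and $1\le k\le n/2$. In standard position,
\[
\|\Sigma_{n-k}(-S_k)^{-1}\|_r\le C\quad(1\le r\le c\sqrt n),\qquad\quad \|A_{n-k}(-S_k)\|_4\le C\ell/n .
\]
\end{proposition}

The proof rests on a property which improves itself. If the summands remain free with moderate probability, a concentration inequality shows that they do so with overwhelming probability. They can then absorb a displacement of the sum, so that $A_m$ is small. Distinct blocks are then weakly dependent, and this gives back the initial property with a better constant. We conclude by deforming a Gaussian density into $p$. Both results are proved in Section \ref{appendix}.

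\section{Gibbs conditional principles of every order}\label{gibbs}

\subsection{A local result on typical runs}

As in \cite{BC,BBC}, we first evaluate the conditional density at a point drawn from it.

\begin{theorem}\label{local}
Let $j\ge1$, $n\ge C_j\log^6(2d)$ and $1\le k\le n/2$. For every $a\in K$ there is a polynomial $P$ on $\R^d$ of degree at most $j$ such that, if $(Y_1,\dots,Y_k)$ has density $p_a^{k,n}$,
\[
\Big\|\log\frac{p_a^{k,n}(Y_1,\dots,Y_k)}{p(Y_1)\cdots p(Y_k)}-P(Y_1+\dots+Y_k)\Big\|_2\le C_j\frac{\sqrt d\;k^{(j+1)/2}}{n^{j}} .
\]
\end{theorem}

\begin{proof}
Take standard position. By (\ref{conddens}), the logarithm is $-W(S_k)$, where $W(x):=U_{n-k}(-x)-U_n(0)$. By (\ref{anycoord}) and Proposition \ref{nocollapse},
\[
\E|\nabla^{j+1}W(S_k)|^2\le C_j\,d\,n^{-2j}\,\E\|\Sigma_{n-k}(-S_k)^{-1}\|^{j+1}\le C_j\,d\,n^{-2j}.
\]
The law of $S_k$ is log-concave, and its Poincar\'e constant is at most $\kappa k$. In particular the lower derivatives of $W$ are square integrable. Define $P$ by the triangular system $\E\nabla^i(W+P)(S_k)=0$, $0\le i\le j$. Applying the Poincar\'e inequality $j+1$ times gives $\E(W+P)^2\le(\kappa k)^{j+1}\E|\nabla^{j+1}W|^2$.
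\end{proof}

\subsection{The thresholds in variation norm}

Define
\[
\Delta_j:=\inf_{P,\,\mathcal T}\int_{\R^{kd}}\big|p_a^{k,n}-\mathbf 1_{\mathcal T}\,e^{P}p^{\otimes k}\big| ,
\]
where $P$ ranges over the polynomials of degree at most $j$ on $\R^{kd}$ and $\mathcal T$ over the Borel sets. We allow a truncation because $e^Pp^{\otimes k}$ need not be integrable. Clearly $\Delta_j\le1$.

\begin{theorem}\label{hierarchy}
Let $j\ge1$, $1\le k\le n/2$, and $\varepsilon_j:=\sqrt d\,k^{(j+1)/2}n^{-j}$.

(i) For every $d$, every log-concave $p$ and every $a\in K$, one has $\Delta_j\le C_j\varepsilon_j$.

(ii) If $p(x)=e^{-x_1-\dots-x_d}$ on $\R_+^d$ and $n\ge C_j$, then $\Delta_j\ge c_j\min(1,\varepsilon_j)$ for every $d$ and every $a\in K$.
\end{theorem}

\begin{proof}
(i) If $n<C_j\log^6(2d)$, then $\varepsilon_j\ge c_j$ and the bound is trivial. Otherwise let $Z$ be the difference estimated in Theorem \ref{local}, and take $\mathcal T=\{|Z|\le1\}$. The integral is at most $\PP(|Z|>1)+2\E|Z|\le3\|Z\|_2$.

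(ii) By scaling and tilting we may take $a=(1,\dots,1)$. Under the conditional law, the coordinates of $S_k/n$ are independent $\mathrm{Beta}(k,n-k)$ variables. Also $p_a^{k,n}=e^{-W}p^{\otimes k}$, where $W=\sum_{i\le d}w(S_{k,i})$ and
\[
w(x)=-(n-k-1)\log(1-x/n)-x+\text{const}.
\]
Thus $w^{(j+1)}\ge cn^{-j}$. The density of $S_{k,1}$ is at least $c/\sqrt k$ on an interval of length $c\sqrt k$. Finite differences of order $j+1$ and step $c_j\sqrt k$ annihilate the polynomials of degree $j$. So $w$ is at $L^2$ distance at least $c_jk^{(j+1)/2}n^{-j}$ from these polynomials.

By independence, $W$ is at distance at least $c_j\varepsilon_j$ from the polynomials of degree $j$ in $S_k$. The same holds for polynomials in $(X_1,\dots,X_k)$. Indeed, given $S_k$, the summands are coordinatewise $S_k$ times a Dirichlet vector, so conditional expectation does not raise the degree.

Theorem \ref{local}, applied to each coordinate with centered remainders, gives a polynomial $P'$ of degree $j+1$ with $\|W-P'\|_2\le C_j\varepsilon_j/\sqrt n$. For $n\ge C_j$ and any $P$ of degree at most $j$, it follows that $\|P'+P\|_2\ge c_j\varepsilon_j$. The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $Q$ of degree at most $r$ satisfies $\PP(|Q|\le t\|Q\|_2)\le Crt^{1/r}$ under any log-concave law. Together with Chebyshev's inequality for $W-P'$, it gives $\PP(|W+P|\ge c_j\varepsilon_j)\ge1/2$ for $n\ge C_j$. On this event, $|1-\mathbf 1_{\mathcal T}e^{W+P}|\ge c_j\min(1,\varepsilon_j)$ for any $\mathcal T$.
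\end{proof}

\begin{remark}
The level may depend on $n$ in any way. This does not conflict with the pointwise distinction between growth rates of $a_n$ made in \cite{BBC}, where the density is evaluated at a fixed point, far from $a_n$.
\end{remark}

\subsection{The normal factor}

For $j=2$ and $k=1$ the truncation can be removed, and the approximation can be computed from $p$ without any convolution. For a positive definite matrix $R$, consider the probability density
\[
g_R(y)\propto p(y)\exp\Big(t\cdot y-\frac1{2n}\langle R^{-1}(y-a),y-a\rangle\Big),
\]
where $t$ is the unique vector for which $g_R$ has mean $a$. Let $H(f,g):=\|\sqrt f-\sqrt g\|_{L^2}$ be the Hellinger distance, so that $\int|f-g|\le2H(f,g)$.

\begin{theorem}\label{normal}
If $d\le cn^4$, then for every $a\in K$ the equation $\Cov(g_R)=R$ has exactly one solution. The corresponding density $g_{a,n}$ satisfies
\[
H(p_a^{1,n},g_{a,n})\le C\sqrt d/n^2 .
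\]
\end{theorem}

The proof is in Section \ref{appendix}. The order is optimal by Theorem \ref{hierarchy}(ii). The equation for $R$ is of the kind used in the adaptive TAP method of Opper and Winther \cite{OW}.

\subsection{Long runs}

Following the recursive scheme of \cite{BC}, put $m_i:=(na-y_1-\dots-y_i)/(n-i)$ and
\[
g_a^{k,n}(y_1,\dots,y_k):=\prod_{i=0}^{k-1}g_{m_i,\,n-i}(y_{i+1}),
\]
with value $0$ if one of these $m_i$ is outside $K$.

\begin{corollary}\label{long}
If $d\le c(n-k)^3$, then for every $a\in K$,
\[
\int|p_a^{k,n}-g_a^{k,n}|\le C\sqrt d\,(n-k)^{-3/2}.
\]
\end{corollary}

\begin{proof}
The density $p_a^{k,n}$ is the product of the factors $p^{1,n-i}_{m_i}(y_{i+1})$. Integrate successively in $y_k,\dots,y_1$, and use Theorem \ref{normal} at each level $m_i$. This gives
\[
\int\big(p_a^{k,n}g_a^{k,n}\big)^{1/2}\ge\prod_{i<k}\Big(1-\frac{Cd}{(n-i)^4}\Big)\ge1-\frac{Cd}{(n-k)^3}.
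\]
Since $\int g_a^{k,n}\le1$, the claim follows.
\end{proof}

\section{Conditioning on exceedances}\label{exceed}

The bounds are uniform in the level, so they may be integrated with respect to it. This gives the following statement, which applies in particular to half-spaces.

\begin{corollary}
Let $D\subset\R^d$ be a Borel set such that $(S_n/n\in D)$ has positive probability, and let $\rho$ be the law of $S_n/n$ given this event. If $d\le cn^4$, the density of $X_1$ given $(S_n/n\in D)$ is within $C\sqrt d/n^2$ of $\int g_{a,n}\,\rho(da)$ in $L^1$. If $d\le c(n-k)^3$, that of $(X_1,\dots,X_k)$ is within $C\sqrt d\,(n-k)^{-3/2}$ of $\int g_a^{k,n}\rho(da)$.
\end{corollary}

\section{Appendix}\label{appendix}

\subsection{Reduction to regular densities}\label{reduction}

As in \cite{BKL}, call a density $e^{-V}$ \emph{regular} if $V$ is smooth, its derivatives grow at most polynomially, and $\nabla^2V$ lies between two positive multiples of $I$. This class is stable under products, tilts, invertible affine maps, sections and marginals. The operator $\LL:=\Delta-\nabla V\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$. If $g$ is centered and smooth, with derivatives of polynomial growth, then $-\LL u=g$ has a solution of the same kind \cite[Section 2]{BKL}. Gaussian decay justifies the differentiations and integrations by parts below.

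Given any log-concave $p$, let $p_i\propto(p*\gamma_{1/i})e^{-|x|^2/2i}$, where $\gamma_t$ is the $N(0,tI)$ density. The $p_i$ are regular, converge to $p$ in $L^1$, and share an exponentially decaying upper bound. By unimodality on lines, $\int|\partial_vp_i|$ is bounded in $i$. Hence $p_i^{*m}\to p^{*m}$ uniformly for $m\ge2$, with derivatives up to order $m-1$ bounded uniformly in $i$. By interpolation, the convergence holds in $C^{m-2}$. For $m\ge3$, the matrices $\Sigma_m(s)$ converge on $mK$ as well.

Theorem \ref{derivs} therefore passes to the limit, and so does Proposition \ref{nocollapse}, by Fatou's lemma. \emph{In Sections \ref{tools}--\ref{proofderivs}, $p$ is regular.}

\subsection{Five general lemmas}\label{tools}

For a regular density $e^{-V}$ and a vector field $q$, put $\delta q:=\operatorname{div}q-q\cdot\nabla V$. Integration by parts gives
\begin{equation}\label{bochner}
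\E(\delta q)^2=\E\big(\tr(\nabla q)^2+\nabla^2V[q,q]\big)\le\E\big(|\nabla q|^2+\nabla^2V[q,q]\big),
\end{equation}
with equality for gradient fields. Part (a) of the next lemma is the variational form of Pr\'ekopa's theorem due to Ball, Barthe and Naor \cite{BBN}; see also \cite{CK}.

\begin{lemma}\label{fibre}
Let $e^{-\Psi(t,y)}$ be regular, let $e^{-U(t)}$ be its marginal, and let $\E_t$ denote expectation given $t$. Fix a direction $e$ for $t$.

(a) For every compactly supported Lipschitz field $q(y)$,
\[
\nabla^2U[e,e]\le\E_t\big(|\nabla q|^2+\nabla^2\Psi[(e,q),(e,q)]\big).
\]
Both $\nabla^2U$ and $\Cov_t(\nabla_t\Psi)$ are at most $\E_t\nabla_t^2\Psi$.

(b) Let $\varkappa$ be the Poincar\'e constant of the law of $y$ given $t$. If $G(y)$ is a polynomial with $\E_t\nabla G=0$, then at this $t$,
\[
|\partial_e\E_tG|^2\le\varkappa\;\E_t|\nabla G|^2\;\nabla^2U[e,e].
\]
\end{lemma}

\begin{proof}
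Differentiation gives $\nabla^2U=\E_t\nabla_t^2\Psi-\Cov_t(\nabla_t\Psi)$, and $U$ is convex. Put $\psi:=\partial_e\Psi-\E_t\partial_e\Psi$. By (\ref{bochner}) and the identity $\E_t\psi\,\delta q=-\E_t\,q\cdot\nabla\psi$,
\[
\E_t\big(\tr(\nabla q)^2+\nabla^2\Psi[(e,q),(e,q)]\big)=\nabla^2U[e,e]+\E_t(\delta q-\psi)^2 .
\]
This proves (a). Now take $q=\nabla u$ with $\LL u=\psi$. Convexity of $\Psi$ gives $\E_t|\nabla q|^2\le\nabla^2U[e,e]$. Moreover
\[
\partial_e\E_tG=-\E_tG\psi=\E_t\nabla G\cdot(q-\E_tq).
\]
The Cauchy--Schwarz and Poincar\'e inequalities give (b).
\end{proof}

\begin{lemma}\label{conc}
Let $e^{-V}$ be regular. Let $\zeta$ be locally Lipschitz, with $|\partial_e\zeta|^2\le\eta^2\nabla^2V[e,e]$ for all $e$, almost everywhere. Then $\E\exp(|\zeta-\E\zeta|/\eta)\le C$. In particular, if $\PP(\zeta\le t)\ge1/2$, then $\|e^\zeta\|_r\le e^{t+C\eta}$ for $r\le1/\eta$.
\end{lemma}

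\begin{proof}
The Brascamp--Lieb inequality \cite{BL}, $\Var g\le\E(\nabla^2V)^{-1}[\nabla g,\nabla g]$, is a Poincar\'e inequality with constant $1$ for the metric $\nabla^2V$. Such an inequality gives this exponential moment for $\eta$-Lipschitz functions \cite{BoL}. The last assertion follows because $\E\zeta\le t+C\eta$.
\end{proof}

\begin{lemma}\label{field}
Let $X$ have a regular density $e^{-V}$, let $G$ be an independent standard normal vector, and let $|v|=1$. Put $\sigma:=\E\Var(v\cdot X\mid X+G)$. There is a compactly supported Lipschitz field $q$, with $|q|\le1$, such that
\[
\E\big(|\nabla q|^2+\nabla^2V[q,q]+|v-q|^2\big)\le1-\sigma/3 .
\]
If $\Cov X=I$, the same holds with $1/\kappa$ in place of $\sigma$.
\end{lemma}

\begin{proof}
Let $u-\LL u=v\cdot x$, and put $\mathcal K:=\E(\LL u)^2+\E|\nabla u|^2$. Then $\E\partial_vu=-\E(v\cdot X)\LL u=\mathcal K$, so
\[
\E(\LL u)^2+\E|v-\nabla u|^2=1-\mathcal K .
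\]
Given $X+G$, the law of $X$ has Poincar\'e constant at most $1$, by the Brascamp--Lieb inequality. Hence $\sigma\le2\E\Var(u\mid X+G)+2\E(\LL u)^2\le2\mathcal K$. If $\Cov X=I$, Theorem \ref{KLS} gives $1\le2\kappa\mathcal K$ in the same way.

Approximate $u$ in graph norm by a function of $C_c^\infty$, and apply (\ref{bochner}) to its gradient. Finally replace this gradient by its radial projection on the unit ball, which increases none of the three terms.
\end{proof}

The next argument follows Huang and Tropp \cite{HT}.

\begin{lemma}\label{matrix}
Let $0<\epsilon<1/2$, and let $N$ be large in terms of $\epsilon$. Let $X$ have Poincar\'e constant at most $\varkappa\le N^2$. Let $\Phi(x)$ be a smooth symmetric $d\times d$ matrix with $0\preceq\Phi\preceq I$ and
\[
\E\Big(\Big\|\sum_i(\partial_i\Phi)^2\Big\|-\alpha\Big)_+\le N^{-10}.
\]
Then $\E\|\Phi-\E\Phi\|\le\epsilon+C_\epsilon\,\ell\sqrt{\varkappa\alpha}$.
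\end{lemma}

\begin{proof}
Let $F:=\Phi(X)-\Phi(X')$, where $X'$ is an independent copy of $X$. Choose an odd $r$ between $\ell/\log(1/\epsilon)$ and twice this number. Then $\E F^r=0$. Diagonalizing $F$ and using
\[
\Big|\frac{x^r-y^r}{x-y}\Big|^2\le\frac{r^2}2\big(x^{2r-2}+y^{2r-2}\big),
\]
we find $|\partial_i(F^r)|^2\le r^2\tr\big(F^{2r-2}(\partial_iF)^2\big)$. Put $T:=\E\tr F^{2r}$. The Poincar\'e inequality for $(X,X')$, H\"older's inequality and $\|F\|\le1$ give
\[
T\le2\varkappa r^2\big(\alpha\,d^{1/r}T^{1-1/r}+dN^{-10}\big).
\]
So $\E\|F\|\le T^{1/2r}\le2r\,d^{1/2r}\sqrt{\varkappa\alpha}+N^{-2/r}$. The claim follows from Jensen's inequality.
\end{proof}

\begin{lemma}\label{cumul}
Let $X$ be regular with $\Cov X=I$. Let $g,\Phi_1,\dots,\Phi_r$ be smooth maps into Euclidean spaces, with derivatives of polynomial growth. Their joint cumulant tensor satisfies
\[
|\cum(g,\Phi_1,\dots,\Phi_r)|\le C_r\,(\E|g-\E g|^2)^{1/2}\prod_i\|\nabla\Phi_i\|_{2^r},
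\]
where the differentials are measured in operator norm.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the Wick product of the $\Phi_i$, that is, the coefficient of $t_1\otimes\dots\otimes t_r$ in the formal series $e^{\sum t_i\cdot\Phi_i}/\E e^{\sum t_i\cdot\Phi_i}$. It is centered, and its derivative with respect to $\Phi_i$ is the Wick product of the other factors. The cumulant equals $\E(g\otimes\mathcal W)$.

Let $T$ be a tensor, possibly with extra free indices. By (\ref{Lr}), H\"older's inequality and induction on $r$, its contraction with $\mathcal W$ satisfies
\[
\big\|\,|T\cdot\mathcal W|\,\big\|_s\le C_{r,s}\,|T|\prod_i\|\nabla\Phi_i\|_{2^{r-1}s},\qquad s\ge2 .
\]
Take $s=2$, bound $|\E g_\alpha\mathcal W|$ by duality for each coordinate $g_\alpha$ of $g$, and sum the squares.
\end{proof}

\subsection{Rough estimates}

\begin{lemma}\label{lipcov}
In standard position, let $2\le m<n$. Let $\zeta$ be either $\log\|\Sigma_m(S_m)^{-1}\|$ or $\|\log(R^{-1/2}\Sigma_m(S_m)R^{-1/2})\|$, where $R$ is a fixed positive definite matrix. If $\PP(\zeta\le t)\ge1/2$, then $\|e^\zeta\|_r\le e^{t+C/\sqrt m}$ for $r\le c\sqrt m$.
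\end{lemma}

\begin{proof}
We claim that for all $s$ and $e$,
\[
\pm\partial_e\Sigma_m(s)\preceq C\big(A_m(s)[e,e]/m\big)^{1/2}\,\Sigma_m(s).
\]
The claim is affine invariant, so assume $\Sigma_m(s)=I$. Apply Lemma \ref{fibre}(b) to the variables $y_i=x_i-s/m$ on the subspace $\sum y_i=0$, with $G=m^{-1}\sum(v\cdot y_i)^2$ and $|v|=1$. The gradient of $G$ is centered and has mean square at most $4/m$. The Poincar\'e constant is at most $2\kappa$, by (\ref{covs}). This proves the claim.

The potential of $S_m$ is $U_m(s)+U_{n-m}(-s)$, and its Hessian dominates $A_m$. So Lemma \ref{conc} applies with $\eta=C/\sqrt m$.
\end{proof}

\begin{lemma}\label{rough}
(a) If $m>j\ge2$ and $\Sigma_m(s)=I$, then $|\nabla^jU_m(s)|_*\le C_jd^{3j}$.

(b) In standard position, if $r\ge1$ and $Cr^2\le m<n$, then $\|A_m(S_m)\|_r\le Cd^8$.
\end{lemma}

\begin{proof}
Let $F$ be a centered regular density on $\R^d$ with covariance at least $I$. If $|z|\le1/10$, then $F\le F(z)$ on some half-space with $z$ on its boundary. This half-space has mass at least $1/e-1/10>1/4$. By (\ref{entropy}), $\int F\log(\sup F/F)\le d$, so $F(z)\ge e^{-4d}\sup F$. Log-concavity then gives
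\begin{equation}\label{dilation}
F((1-\eta)x+h)\ge e^{-4d\eta}F(x),\qquad 0<\eta\le1/2,\quad |h|\le\eta/10 .
\end{equation}

(a) Tilt $p$ to mean $s/m$, and change coordinates so that the tilted density $f$ has mean $0$ and covariance $I$. The sum is now conditioned to be $0$. Fix a unit vector $v$ and write $F^\epsilon(x):=\sup_{|t|\le\epsilon}F(x+tv)$. The variation of a log-concave function on a segment is at most twice its maximum there. Averaging over shifts along $v$, we get $|\partial_vF|*G\le\epsilon^{-1}F^\epsilon*G^\epsilon$ for $G\ge0$. Hence, for $i\le j$,
\[
|\partial_v^if^{*m}|\le\epsilon^{-i}\,(f^\epsilon)^{*i}*(f^{*(m-i)})^{i\epsilon}.
\]
Take $\eta=1/(2d)$ and $\epsilon=\eta/(10j)$. By (\ref{dilation}), $F^{j\epsilon}(x)\le e^2F((1-\eta)x)$ for each factor $F$. Thus $|\partial_v^if^{*m}(0)|\le C_jd^if^{*m}(0)$, and so $|\partial_v^jU_m|\le C_jd^j$ at this point.

It remains to compare the two systems of coordinates. By concavity of $\log F$,
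\[
h(F*F)\le-\iint F(x)F(x')\log\Big(2^{-d}F\big(\tfrac{x+x'}2\big)\Big)\le h(F)+d\log2,
\]
an argument due to Cover and Zhang \cite{CZ}. So $h(f^{*m})\le h(f^{*(m-1)})+d\log2$. By (\ref{entropy}), the conditional density of $X_1$ is at most $(2e)^df$. The exponential tails of $f$ then give $\Sigma_m\preceq Cd^2I$. In the original coordinates we obtain $|\partial_v^jU_m|\le C_jd^{2j}$, and (a) follows by polarization.

(b) Let $F(x,z)$ be the density of $(X_1-S_m/m,S_m)$. It is centered, with covariance at least $I/2$ by (\ref{covs}). Apply (\ref{dilation}) in dimension $2d$, with $\eta$ a small multiple of $1/d$. For small $c$ this gives
\[
\iint\inf_{|h|\le c/d}F(x+h,z)\,dx\,dz\ge e^{-8d\eta}(1-\eta)^{2d}\ge0.99 .
\]
So, with probability at least $0.9$, the law of $X_1$ given $S_m$ has overlap at least $0.9$ with each of its translates by $|h|\le c/d$. By Chebyshev's inequality, this forces $\Sigma_m(S_m)\succeq cd^{-2}I$. Lemma \ref{lipcov} gives $\|\Sigma_m(S_m)^{-1}\|_r\le Cd^2$. Finally, $\|A_m\|\le Cd^6\|\Sigma_m^{-1}\|$ by (a).
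\end{proof}

\subsection{Proof of Proposition \ref{nocollapse}}

Write $p=e^{-V}$ in standard position, and let $\F_k:=\sigma(X_1,\dots,X_k)$. Put
\[
c_0:=\frac1{144\kappa^2},\qquad c_1:=\frac{c_0}{24},\qquad b:=\lceil C_1\ell\rceil+1,\qquad J:=\lceil C_2\ell^2\rceil ,
\]
and assume $n\ge C_3\ell^6$. The universal constants $C_1,C_2,C_3$ are chosen large, in this order. In particular $Jb\le n/4$.

Consider $J$ consecutive blocks of $b$ summands. To block $l$ attach $\omega_l:=(Z_l,Y_l)$, where $Z_l$ is its sum and $Y_l$ is its first summand plus an independent standard normal vector. Given $\omega_l=(z,y)$, this summand is independent of the summands outside the block, and it has potential
\[
\Psi(z,y,x)=V(x)+U_{b-1}(z-x)+|y-x|^2/2 .
\]
Let $M(\omega_l)$ be its conditional covariance, so that $0\preceq M\preceq I$. Define
\[
\overline M:=\frac1J\sum_{l=1}^JM(\omega_l),\qquad\mu:=\E\lambda_{\min}(\overline M).
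\]
Steps 1 to 4 prove that
\begin{equation}\label{gap}
\mu\ge c_0/2\quad\Longrightarrow\quad\mu\ge3c_0/4 .
\end{equation}
Accordingly, assume in these steps that $\mu\ge c_0/2$.

\medskip
\noindent\textbf{Step 1: the summands remain free with high probability.}
Let $\widehat U(\omega):=-\log\int e^{-\Psi}dx$. Apply Lemma \ref{fibre}(b), with $\varkappa\le1$, to the square of a centered linear form. It gives $\|\partial_eM\|\le2(\nabla^2\widehat U[e,e])^{1/2}$. The potential of $(\omega_1,\dots,\omega_J)$ is
\[
\sum_l\widehat U(\omega_l)+U_{n-Jb}\Big(-\sum_lz_l\Big).
\]
So Lemma \ref{conc} applies to $\lambda_{\min}(\overline M)$ with $\eta=2/\sqrt J$, and
\[
\PP\big(\lambda_{\min}(\overline M)<c_0/4\big)\le Ce^{-c\sqrt J}.
\]

For $k\le3n/4$, place the blocks after index $k$, and set $M_k:=\E[M(\omega_1)\mid\F_k]$. By exchangeability, $M_k=\E[\overline M\mid\F_k]$. By Markov's inequality, the event
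\[
\mathcal N_k:=\{\lambda_{\min}(M_k)<c_0/8\}
\]
has probability at most $Ce^{-c\sqrt J}$.

Let $\nu_k$ be the law of $X_{k+1}$ given $\F_k$. Forgetting $Z_1$ can only increase the mean conditional covariance. So, outside $\mathcal N_k$, the quantity $\sigma$ of Lemma \ref{field} for $\nu_k$ is at least $c_0/8$, for every unit $v$. In particular
\begin{equation}\label{free}
\Sigma_{n-k}(-S_k)\succeq(c_0/8)I\qquad\text{outside }\mathcal N_k .
\end{equation}
The potential of $\nu_k$ is $V$ plus a convex function. Outside $\mathcal N_k$, Lemma \ref{field} therefore provides, for each unit $v$, a field $q$ with
\begin{equation}\label{q}
|q|\le1,\qquad\E_{\nu_k}\big(|\nabla q|^2+\nabla^2V[q,q]\big)\le1,\qquad\E_{\nu_k}|v-q|^2\le1-c_1 .
\end{equation}

\medskip
\noindent\textbf{Step 2: free summands absorb a displacement.}
Put $B_{k,m}:=\E[A_m(S_{k+m}-S_k)\mid\F_k]$. We show that
\begin{equation}\label{B}
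\E\big(\|B_{k,m}\|-C_1\ell/m\big)_+\le N^{-100},\qquad k\le n/2,\quad C_1\ell\le m\le n/4 .
\end{equation}
Let $0<\lambda\le1$. Apply Lemma \ref{fibre}(a) to the potential $V(x)+U_{m-1}(s-x)$ and the field $\lambda q$. Averaging over $s=S_{k+m}-S_k$ given $\F_k$, we get, outside $\mathcal N_k$,
\[
B_{k,m}[v,v]\le\lambda^2+\E\big[\,\|B_{k+1,m-1}\|\;|v-\lambda q(X_{k+1})|^2\bigm|\F_k\big].
\]
By (\ref{q}) and convexity, $\E_{\nu_k}|v-\lambda q|^2\le1-c_1\lambda$. Also $|v-\lambda q|^2\le e^{2\lambda}$.

Fix a large universal $r$ and let $m_0:=\lceil Cr^2\rceil$. By Lemma \ref{rough}(b), $\|B_{k,m}\|_r\le N^8$ for $m_0\le m<n$. Define
\[
\alpha_{m_0}:=N^{16},\qquad\alpha_m:=\lambda^2+(1-c_1\lambda)\alpha_{m-1},\qquad D_{k,m}:=\E(\|B_{k,m}\|-\alpha_m)_+ .
\]
Taking the supremum over $v$ above, and using the Cauchy--Schwarz inequality on $\mathcal N_k$, gives
\[
D_{k,m}\le e^{2\lambda}D_{k+1,m-1}+CN^8e^{-c\sqrt J},\qquad D_{k,m_0}\le N^{16-8r}.
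\]
For $(k,m)$ as in (\ref{B}), iterate this $m-m_0$ times with $\lambda:=18\ell/(c_1(m-m_0))$. All the indices $k$ involved are at most $3n/4$. If $C_1$ is large, then $\lambda\le1$ and $\alpha_m\le\lambda/c_1+N^{-2}\le C_1\ell/m$. Moreover
\[
D_{k,m}\le N^{36/c_1}\big(N^{16-8r}+CN^9e^{-c\sqrt J}\big)\le N^{-100}
\]
when $r$ and $C_2$ are large. The choices of $r$ and $C_1$ involve neither $b$ nor $J$. This proves (\ref{B}).

By the last assertion of Lemma \ref{fibre}(a), $B_{k,m}$ is nonincreasing in $m$. Hence
\begin{equation}\label{Bbis}
\E\big(\|B_{k,m}\|-C\ell/n\big)_+\le N^{-100},\qquad k\le n/2,\quad n/4\le m\le n-k .
\end{equation}

\medskip
\noindent\textbf{Step 3: a block sum hides its first summand.}
We show that $\E M(\omega_1)\succeq c_0I$, by the argument of the van Trees inequality. Since $\Cov X_1=I$, Lemma \ref{field} and (\ref{bochner}) give a field $q$, for the law of $X_1$, with
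\[
|q|\le1,\qquad\E(\delta q)^2\le1,\qquad\E\,q\cdot v\ge1/(6\kappa).
\]
Let $\xi$ be the gradient in $x$ of the log-density of $\omega_1$ given $X_1=x$. It is centered given $X_1$. By Lemma \ref{fibre}(a), its conditional covariance is at most $I+B_{1,b-1}$. So (\ref{B}) gives $\E(\delta q+q\cdot\xi)^2\le4$. Integration by parts in $x$, in the joint density of $(X_1,\omega_1)$, gives
\[
\E\,q\cdot v=-\E\Big[\big(v\cdot X_1-\E[v\cdot X_1\mid\omega_1]\big)\,(\delta q+q\cdot\xi)\Big].
\]
By the Cauchy--Schwarz inequality, $\E M(\omega_1)[v,v]\ge c_0$.

\medskip
\noindent\textbf{Step 4: the blocks are weakly dependent.}
For $1\le k\le Jb$, write $M_k=\Phi(S_k)$. Given $S_k=x$, the data $\omega$ of the next block have potential $\widehat U(\omega)+U_{n-k-b}(-x-z)$. By Lemma \ref{fibre}(a), the corresponding score $\xi$ in $x$ has conditional covariance at most $B_{k,n-k-b}$. Since $\partial_i\Phi=\E[M(\omega)\xi_i\mid S_k]$ and $\|M\|\le1$, Bessel's inequality gives
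\[
\sum_i|(\partial_i\Phi)v|^2\le\|B_{k,n-k-b}\|,\qquad|v|=1 .
\]
By (\ref{Bbis}), Lemma \ref{matrix} applies with $\varkappa=\kappa Jb$, $\alpha=C\ell/n$ and $\epsilon=c_0/16$. Since $Jb$ is of order $\ell^3$, for large $C_3$ we obtain
\[
\E\|M_k-\E M(\omega_1)\|\le c_0/16+C\sqrt{\ell^6/n}\le c_0/8 .
\]
Now place the $J$ blocks at the start. The matrices $M(\omega_l)-M_{(l-1)b}$ are martingale differences of norm at most $1$. By the matrix Azuma inequality \cite[Theorem 7.1]{Tropp}, the norm of their average exceeds $t$ with probability at most $2de^{-Jt^2/8}$. Its mean is therefore at most $C\sqrt{\ell/J}\le c_0/8$. Together with Step 3, this proves (\ref{gap}).

\medskip
\noindent\textbf{Step 5: deformation.}
For $0\le u\le1$, take the density with potential $uV+(1-u)|x|^2/2$, put it in standard position at level $0$, and let $\mu(u)$ be the corresponding value of $\mu$. These potentials have common quadratic upper and lower bounds. So $\mu(u)$ is continuous, by dominated convergence. In the Gaussian case $M\succeq I/3$, whence $\mu(0)\ge c_0$. By (\ref{gap}), $\mu(u)$ never belongs to $[c_0/2,3c_0/4)$. Therefore $\mu(1)\ge3c_0/4$, and (\ref{free}) and (\ref{Bbis}) hold for $p$.

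The vector $-S_k$ has the law of $S_{n-k}$. So the first assertion of the Proposition follows from (\ref{free}) and Lemma \ref{lipcov}. For the second, $(\|A_{n-k}(-S_k)\|-C\ell/n)_+$ has $L^1$ norm at most $N^{-100}$, by (\ref{Bbis}), and $L^8$ norm at most $N^8$, by Lemma \ref{rough}(b). By interpolation, its $L^4$ norm is at most $N^{-7}$. \qed

\subsection{Proof of Theorem \ref{derivs}}\label{proofderivs}

Work in standard position. Put $X:=X_1$ and
\[
\Sigma(x):=\Sigma_{n-1}(-x),\qquad\Lambda:=\|\Sigma(X)^{-1}\|,\qquad\Phi_i(x):=(\nabla^iU_{n-1})(-x).
\]
Differentiating $e^{-U_n(s)}=\int p(x)e^{-U_{n-1}(s-x)}dx$ gives
\begin{align}
\nabla^jU_n(0)&=\sum_\pi(-1)^{|\pi|-1}\cum(\Phi_{|\beta|}:\beta\in\pi),\label{faa1}\\
\nabla_s^i\,\E[g(X_1)\mid S_n=s]\big|_{s=0}&=\sum_\pi(-1)^{|\pi|}\cum(g,\Phi_{|\beta|}:\beta\in\pi).\label{faa2}
\end{align}
The sums run over the partitions $\pi$ of the $j$, respectively $i$, tensor indices.

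\medskip
\noindent\textbf{Step 1: one summand hardly changes the covariance.}
We claim that for all $\epsilon>0$ and $r\ge1$,
\begin{equation}\label{stable}
\|\Lambda\|_r\le1+\epsilon\qquad\text{if }n\ge C_{\epsilon,r}\log^6(2d).
\end{equation}
By (\ref{faa2}), the differential of $s\mapsto\Sigma_n(s)v$ at $0$ is $-\cum(v\cdot X,X,\Phi_1)$. By Lemma \ref{cumul} and Proposition \ref{nocollapse}, its Hilbert--Schmidt norm is at most $C|v|\ell/n$. Use this bound for $n-1$ summands with sum $-x$, and return to the present coordinates. It gives
\[
\sum_i\big(\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2}\big)^2\preceq C\Lambda\,\ell^2n^{-2}I .
\]
The same bound follows for $\sum_i(\partial_i\Phi)^2$, where $\Phi:=(I+\Sigma)^{-1}$, because $\|\Sigma^{1/2}\Phi\|\le1$. By Proposition \ref{nocollapse}, $\E(\Lambda-n)_+\le n(C/n)^{c\sqrt n}\le N^{-10}$. So Lemma \ref{matrix} applies with $\varkappa=\kappa$ and $\alpha=C\ell^2/n$. For any given $\epsilon'>0$, it yields $\E\|\Phi-\E\Phi\|\le\epsilon'$ once $n\ge C_{\epsilon'}\ell^6$.

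The law of total variance gives $\E\Sigma=(1-(n-1)^{-2})I$. Thus $\E\Phi\succeq I/2$, by operator convexity of the inverse. Also $\E\Phi\preceq(1-c)I$, by (\ref{free}). So $R:=(\E\Phi)^{-1}-I$ lies between $cI$ and $I$, and
\[
\zeta:=\|\log(R^{-1/2}\Sigma R^{-1/2})\|
\]
is at most $C\epsilon'$ with probability at least $1/2$. Lemma \ref{lipcov} gives $\|e^\zeta\|_r\le1+C\epsilon'$ for large $n$. Since $\E\Sigma\preceq(\E e^\zeta)R$, we get $\|R^{-1}\|\le1+C\epsilon'$. Finally $\Lambda\le e^\zeta\|R^{-1}\|$, which proves (\ref{stable}).

\medskip
\noindent\textbf{Step 2: a contraction.}
Let $\theta_j(n)$ be the supremum of $|\nabla^jU_n(0)|_*$ over all regular densities on $\R^d$ in standard position. By Lemma \ref{rough}(a), $\theta_j(n)\le C_jd^{3j}$. Pointwise,
\begin{equation}\label{Phi}
\|\nabla\Phi_{i-1}\|=|\Phi_i|_*\le\theta_i(n-1)\,\Lambda^{i/2}.
\end{equation}
We argue by induction on $j\ge2$, assuming the first assertion of the Theorem for the orders $2\le i<j$. Fix a unit vector $v$.

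The function $\E[v\cdot X_1\mid S_n=s]=v\cdot s/n$ is linear. So (\ref{faa2}) gives $\Cov(v\cdot X,\Phi_1)=-v/n$. For $j\ge3$ it expresses $\Cov(v\cdot X,\Phi_{j-1})$ through partitions of $j-1$ indices into at least two classes. By Lemma \ref{cumul}, (\ref{Phi}) and the induction hypothesis, a class $\beta$ contributes a factor $C_jn^{-|\beta|}$. In all cases
\begin{equation}\label{linear}
|\Cov(v\cdot X,\Phi_{j-1})|\le C_jn^{1-j}.
\end{equation}

Let $\tau:=\nabla u$, where $-\LL u=v\cdot x$ for the law of $X$. This is the Stein kernel of \cite{CFP} applied to $v$. It satisfies $\E\,\tau\cdot\nabla g=\Cov(v\cdot X,g)$. Hence $\E\tau=v$, and $\E|\tau|^2\le\kappa$ by Theorem \ref{KLS}. Consequently
\[
\E|v-\tau/\kappa|^2\le1-1/\kappa=:\varrho^2<1 .
\]
We also have
\[
\E\Phi_j[v,\cdot]=\E\Phi_j[v-\tau/\kappa,\cdot]-\kappa^{-1}\Cov(v\cdot X,\Phi_{j-1}).
\]
By (\ref{Phi}) and (\ref{linear}),
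\begin{equation}\label{contr}
|\E\Phi_j|_*\le\varrho\,\|\Lambda^{j/2}\|_2\,\theta_j(n-1)+C_jn^{1-j}.
\end{equation}

It remains to treat the terms of (\ref{faa1}) with $|\pi|\ge2$. If $j=2$, then $0\preceq A_n(0)\preceq\E\Phi_2$, and they can be discarded. If $j\ge3$, let $\beta_0$ be the class which carries $v$. Apply Lemma \ref{cumul} with $g=\Phi_{|\beta_0|}[v,\cdot]$, noting that $\E|g-\E g|^2\le\kappa\E|\Phi_{|\beta_0|+1}|_*^2$. The term is at most $C_j\prod_{\beta\in\pi}\theta_{|\beta|+1}(n-1)$. Only the partitions with class sizes $j-1$ and $1$ involve $\theta_j$. So the total is at most $C_j\theta_j(n-1)/n+C_jn^{-j}$.

With (\ref{stable}) and (\ref{contr}) we conclude that, for $n\ge C_j\log^6(2d)$,
\[
\theta_j(n)\le\frac{1+\varrho}2\,\theta_j(n-1)+C_jn^{1-j}.
\]
Enlarge $C_j$ and iterate from $\lceil n/2\rceil$ to $n$. This gives $\theta_j(n)\le C_jd^{3j}e^{-cn}+C_jn^{1-j}\le C_jn^{1-j}$, and completes the induction.

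\medskip
\noindent\textbf{Step 3: the Hessian.}
The case $j=3$, (\ref{Phi}) and Theorem \ref{KLS} give $\E|(\Phi_2-\E\Phi_2)v|^2\le Cn^{-4}$. Since $\E\Phi_2[\tau,v]=1/n$ and $\E\tau=v$,
\[
|\E\Phi_2[v,v]-1/n|=\big|\E\langle(\Phi_2-\E\Phi_2)v,\,v-\tau\rangle\big|\le Cn^{-2}.
\]
Moreover $A_n(0)=\E\Phi_2-\Cov\Phi_1$, and $\Cov\Phi_1\preceq\kappa\,\E\Phi_2^2\preceq Cn^{-2}I$. This proves the last assertion of the Theorem. We have also shown that
\begin{equation}\label{hess}
\E|\Phi_2-I/n|^2\le Cd/n^4 .
\end{equation}
\qed

\subsection{Proof of Theorem \ref{normal}}

Take standard position, and put $\nu:=p_0^{1,n}$ and $\epsilon:=\sqrt d/n^2$. The hypothesis makes $\epsilon$ small, and it implies $n\ge C\log^6(2d)$.

Let $\chi$ be a log-concave density with $\|\Cov\chi\|\le2$ and $H:=H(\nu,\chi)\le1/2$. By the Cauchy--Schwarz inequality,
\[
|\E_\chi T-\E_\nu T|\le2H\big(\sqrt{\Var_\chi T}+\sqrt{\Var_\nu T}\big).
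\]
Apply this to linear forms, and then to quadratic forms with the help of Theorem \ref{KLS}. We get
\begin{equation}\label{moments}
|\E_\chi X|+|\Cov\chi-I|\le CH .
\end{equation}

\medskip
\noindent\textbf{Step 1: the choice $R=I$.}
Suppose first that $p$ is regular, and write $\nu=pe^{-W}$. For $|\vartheta|\le c$ and $0\le u\le1$, put
\[
\psi(x):=W(x)-\frac{|x|^2}{2n}-(\E_\nu\nabla W)\cdot x+\vartheta\cdot x,\qquad\chi_{u,\vartheta}\propto\nu e^{u\psi}.
\]
These densities are log-concave. By (\ref{hess}) and Theorem \ref{KLS}, $\E_\nu|\nabla\psi|^2\le C\epsilon^2+|\vartheta|^2$. Theorem \ref{KLS} for $\chi=\chi_{u,\vartheta}$ gives
\[
H(\nu,\chi)^2\le2\Var_\chi\sqrt{\nu/\chi}\le\frac\kappa2\,\|\Cov\chi\|\;\E_\nu|\nabla\psi|^2 .
\]
With (\ref{moments}), this shows that $\|\Cov\chi\|\le2$ implies $\|\Cov\chi-I\|\le1/2$. By continuity in $u$, the latter bound holds up to $u=1$, and $H(\nu,\chi_{1,\vartheta})\le C(\epsilon+|\vartheta|)$.

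The log-Laplace transform of $\chi_{1,0}$ therefore has Hessian at least $I/2$ on $|\vartheta|\le c$, and gradient of norm at most $C\epsilon$ at $0$. So its minimizer satisfies $|\vartheta|\le C\epsilon$, and there $\chi_{1,\vartheta}=g_I$. Thus
\begin{equation}\label{gI}
H(\nu,g_I)+|\Cov g_I-I|\le C\epsilon .
\end{equation}
For general $p$, use the approximation of Section \ref{reduction}. Because of the normal factor, the relevant log-Laplace transforms are finite and converge locally uniformly. Hence the centering tilts converge, and (\ref{gI}) passes to the limit.

\medskip
\noindent\textbf{Step 2: existence.}
Along a smooth path $R_u$, the derivative of $\log g_{R_u}$ is $-Q^\perp/(2n)$. Here $Q$ is the quadratic form with matrix $\frac d{du}R_u^{-1}$, and $Q^\perp$ is its component orthogonal to the affine functions in $L^2(g_{R_u})$. While $\|R_u-I\|\le1/2$, Theorem \ref{KLS} therefore gives
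\[
\Big|\frac d{du}\Cov g_{R_u}\Big|\le\frac Cn\|\Cov g_{R_u}\|^2|\dot R_u|,\qquad
\Big\|\frac d{du}\sqrt{g_{R_u}}\Big\|_{L^2}\le\frac Cn\|\Cov g_{R_u}\|\,|\dot R_u| .
\]
Consider the ball $|R-I|\le2C\epsilon$, with $C$ as in (\ref{gI}). Integrating along segments from $I$ shows that $\|\Cov g_R\|\le2$ on this ball. So $R\mapsto\Cov g_R$ is $\frac12$-Lipschitz there, and it maps the ball into itself. Its fixed point satisfies $H(g_R,g_I)\le C\epsilon/n$. With (\ref{gI}), this gives the stated bound.

\medskip
\noindent\textbf{Step 3: uniqueness.}
Given two solutions, choose coordinates in which they are $I$ and $e^{-D}$, with $D$ symmetric. Let $Y$ have density $g_{R_u}$, where $R_u=e^{-uD}$. Put $Z:=(nR_u)^{-1/2}Y$ and $\varphi(u):=\E\langle DZ,Z\rangle$. Then $\varphi(0)=\varphi(1)=\tr D/n$, and
\[
\varphi'(u)=\E|DZ|^2-\tfrac12\Var\big(\langle DZ,Z\rangle^\perp\big).
\]
The law of $Z$ is centered, and its potential exceeds $|z|^2/2$ by a convex function. For such laws, Cordero-Erausquin, Fradelizi and Maurey \cite{CFM} proved that $\Var f\le\frac12\E|\nabla f|^2$ whenever $\E\nabla f=0$. Hence $\varphi'\ge0$. At $u=0$ we have $\Cov Z=I/n$, so Theorem \ref{KLS} gives $\varphi'(0)\ge(1-2\kappa/n)|D|^2/n$. This forces $D=0$. \qed

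\end{document}
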